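# On the Hardness of Evaluating Risk-Dependent Policies in Dual Static CVaR Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual decomposition of static CVaR in Markov decision processes (MDPs) lets a policy read a running risk level. The value that its dynamic program assigns to such a policy can exceed the policy's true CVaR, and the excess is known as the *CVaR evaluation gap*. We ask whether this evaluation can be carried out at all, and find that evaluating one policy is far harder than optimizing over all of them. Over a finite horizon, computing the value of a threshold policy is PSPACE-complete, as is distinguishing a gap of 0 from a gap of at least 1/2. This holds with fair coins, a single binary reward and three possible thresholds. Approximating the value is NP-complete: polynomially many risk levels always suffice, but finding them is hard. Over an infinite discounted horizon, there is one fixed MDP and one fixed policy for which the set of initial risk levels with zero gap is undecidable. On all of our hard instances, CVaR value iteration is exact and a uniformly optimal policy is easy to find.

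## 1 Introduction

Most reinforcement learning methods rest on policy evaluation. For the expected return, evaluation amounts to solving a linear system, and it serves as a subroutine for optimization. When rare bad outcomes matter, the expectation is often replaced by the conditional value-at-risk (CVaR) of the total return (Rockafellar & Uryasev, 2000), and both tasks call for an augmented state.

The primal augmentation records the accumulated reward and is exact (Bäuerle & Ott, 2011; Muni et al., 2026). The dual augmentation records a risk level, which an adversary redistributes among the next states (Chow et al., 2015; Pflug & Pichler, 2016). Hau et al. (2023) showed that value iteration on the dual state, or *CVaR VI*, can overestimate the optimum. Ding & Feinberg (2022) study the underlying game. Godbout & Durand (2025) located the failure in evaluation. They defined the value of an arbitrary *risk-dependent policy* and its evaluation gap, and characterized a zero gap by a system of risk-assignment constraints. They left open whether a gap can be detected without a separate static evaluation.

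This leads to a more basic question: **is evaluating a risk-dependent policy really easier than optimizing over all of them?**

Known hardness results do not answer it. Those for the distribution of accumulated rewards use large reward values (Haase & Kiefer, 2015). Those for robust policy evaluation use an adversary who commits in advance to a model that couples different states (Wiesemann et al., 2013; arXiv:2612.22698, 2026). Here the adversary adapts and carries a single scalar budget. When that budget is a small integer, the problem is tractable (Mannor et al., 2012).

**Contributions.** We classify evaluation for policies defined by finitely many thresholds on the risk level.

| Task | Horizon | Complexity |
|---|---|---|
| Compare the value with a given number | finite | PSPACE-complete (Thm. 1) |
| Decide whether the gap is zero | finite | PSPACE-complete (Thm. 1) |
| Approximate the value additively | finite | NP-complete (Thms. 2 and 3) |
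| Decide whether the gap is zero, with only the initial risk level as input | infinite | undecidable (Thm. 4) |

All lower bounds hold on MDPs where static CVaR optimization is easy, so the difficulty comes from the policy's dependence on the risk level. In Theorems 1 and 4 the policy is moreover nearly optimal for the dynamic program at every initial risk level. We also give a local condition that certifies a zero gap. Proofs not given in the text are in Appendix B.

## 2 Risk-Dependent Policies and Their Evaluation

Let $(\mathcal S,\mathcal A,P,\mathcal R,s_0,\gamma)$ be a finite MDP with horizon $T$, rewards $R_{t+1}=\mathcal R(S_t,A_t,S_{t+1})$ and return $Z=\sum_{t=1}^{T}\gamma^{t-1}R_t$. We write $s(H)$ for the last state of a history $H$, and consider only histories of positive probability.

**Assumptions 1.** Rewards lie in $[0,1]$, all data are rational, and policies are deterministic. Either $T$ is finite, written in unary, and $\gamma\in(0,1]$, or $T=\infty$ and $\gamma\in(0,1)$.

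### 2.1 Static CVaR

For $\alpha\in(0,1]$, the standard dual and primal formulas are
$$\mathrm{CVaR}_\alpha[Z]=\min\{\mathbb E[\xi Z]:0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}=\max_z\{z-\alpha^{-1}\mathbb E(z-Z)^+\}.\tag{1}$$
If $Z$ takes finitely many values, the maximum is attained at one of them.

### 2.2 The dual dynamic program

**Threshold policies.** A risk-dependent policy is a map $\tilde\pi:\mathcal S\times[0,1]\to\mathcal A$. A finite set $\Theta\subset[0,1]$ containing 0 and 1 divides $[0,1]$ into *cells*: the points of $\Theta$ and the open intervals between them. A *threshold policy* is given by such a set and by one action for each state and cell. An *instance* $I$ consists of an MDP, a horizon, a threshold policy and an initial level $\alpha$. Its encoding length is $|I|$.

**Definition 1 (Value function; Godbout & Durand, 2025).** Let $G_0=0$ and, with $a=\tilde\pi(s,y)$,
$$G_{t+1}(s,y)=\inf_{(y_{s'})}\ \sum_{s'}P(s'|s,a)\big[y_{s'}\mathcal R(s,a,s')+\gamma G_t(s',y_{s'})\big],\tag{2}$$
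where $y_{s'}\in[0,1]$ and $\sum_{s'}P(s'|s,a)y_{s'}=y$. For $y>0$, the value of $\tilde\pi$ is $v^{\tilde\pi}(s,y)=G_T(s,y)/y$, with $G_\infty=\lim_t G_t$.

This is the usual recursion multiplied by $y$. CVaR VI maximizes over $a$ in (2), and we denote its value by $v^\star$. We call $\tilde\pi$ *$\varepsilon$-optimal for the dynamic program* if $v^{\tilde\pi}(s_0,y)\ge v^\star(s_0,y)-\varepsilon$ for all $y\in(0,1]$. A policy is *uniformly optimal* if it attains the best static CVaR at every initial level.

## 3 Evaluation as a Search over Risk Assignments

We first unroll (2), using the constraints of Godbout & Durand (2025).

**Definition 2 (Assignment).** An *assignment* $\mathcal Y$ is a tree of histories of depth $T$, labelled by levels in $[0,1]$, such that:

1. the root has level $\alpha$;
2. the children of a nonterminal $H$ are its extensions under the action $\tilde\pi(s(H),\mathcal Y(H))$;
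3. $\mathcal Y(H)$ is the probability-weighted average of the levels of these children.

The level $Y_t$ after $t$ steps is then a bounded martingale, with limit $Y_\infty$ when $T=\infty$. The *cost* of $\mathcal Y$ is
$$J(\mathcal Y)=\sum_{t=1}^T\gamma^{t-1}\mathbb E[Y_tR_t]=\mathbb E[Y_TZ],$$
and the *mass* of a history $H$ of probability $P(H)$ is $P(H)\mathcal Y(H)$.

**Lemma 1 (Unrolling).** $\alpha\,v^{\tilde\pi}(s_0,\alpha)=\inf_{\mathcal Y}J(\mathcal Y)$.

An optimal assignment determines a history-dependent policy. Its *evaluation gap* is $v^{\tilde\pi}(s_0,\alpha)-\mathrm{CVaR}_\alpha[Z]$, where $Z$ is the return of that policy. Since $Y_T/\alpha$ is feasible in (1), the gap is nonnegative. It vanishes exactly when $Y_T/\alpha$ is a minimizer there.

**Remark 1.** The infimum need not be attained, and different minimizers may have different gaps. We call an instance *unambiguous* if optimal assignments exist and all have the same gap. Our complexity statements about the gap concern unambiguous instances, so they do not depend on a tie-breaking rule.

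A gap can arise only where the adversary lands exactly on a switch of the policy.

**Proposition 1 (Local certificate).** Let $T<\infty$ and let $\mathcal Y$ be optimal. Suppose that $\tilde\pi(s(H),\cdot)$ is constant near $\mathcal Y(H)$ for every history $H$ of length $1,\dots,T-1$. Then the gap of $\mathcal Y$ is zero.

Our upper bounds use the fact that polynomial precision is enough.

**Lemma 2 (Precision).** Let $T<\infty$ and $G=\inf J$. One can compute in polynomial time a positive integer $N$ with the following properties.

(a) $NG$ is an integer, and so is $NP(H)\theta$ for every history $H$ and $\theta\in\Theta$.

(b) For each integer $K\ge1$, some assignment has all masses in $\frac1{NK}\mathbb Z$ and cost at most $G+T/K$.

(c) If the infimum is attained, it is attained with all masses in $\frac1N\mathbb Z$.

## 4 The Complexity of Exact Evaluation

In a *two-outcome MDP*, each state belongs to one time step and every trajectory ends in `safe` or `fail`. The only nonzero reward is 1, paid on the last step of a trajectory ending in `safe`. We state constants for $\gamma=1$. Any other discount factor multiplies all values and gaps by $\gamma^{T-1}$. Optimization in these MDPs is easy.

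**Proposition 2 (Optimization).** In a two-outcome MDP, let $p(s)$ be the least probability of failure from $s$. Then $v^\star(s_0,\alpha)=(1-p(s_0)/\alpha)^+$, and this is the optimal static CVaR. A Markovian policy attaining $p$, found by backward induction, is uniformly optimal.

For a given policy, define the *failure weight* $\Lambda(s,y)$ as the supremum of $\mathbb E[Y_T\mathbf 1_{\texttt{fail}}]$ over assignments started at $(s,y)$. By Lemma 1,
$$v^{\tilde\pi}(s_0,\alpha)=1-\Lambda(s_0,\alpha)/\alpha.$$
A *lottery* with parameter $\rho$ leads to `fail` with probability $\rho$ and to `safe` otherwise. Its failure weight is $\min(y,\rho)$.

**Definition 3 (Test network).** A *test network* is a finite acyclic graph with sinks `accept` and `reject` and two other kinds of nodes.

- A *chance node* moves at random to one of several distinct nodes.
- A *test node* has two deterministic actions, and the policy chooses between them by comparing the level with a threshold.

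An equality test consists of two test nodes. We write $\mathrm{acc}(q,y)$ for the largest acceptance probability over assignments started at node $q$ with level $y$.

A network becomes a two-outcome MDP when we replace `reject` by `safe`, replace `accept` by a lottery with parameter $\rho$, and copy each node once per time step. In our networks, `accept` is entered only after an equality test $y=c$ with $c\ge\rho$. Hence
$$\Lambda(q,y)=\rho\cdot\mathrm{acc}(q,y).\tag{3}$$

Networks can compute with sets of numbers. Put $x=4y-2$, and let $X(q)$ be the set of $x\in[-2,2]$ for which $\mathrm{acc}(q,y)=1$. A *set circuit* has inputs $\emptyset$ and $\{c\}$, for integers $c$ in binary. Its gates are the union $U\cup U'$, the sumset $U+U'$, and the intersection of $U$ with a given integer interval.

**Lemma 3 (Networks evaluate circuits).** Given a set circuit with output $U$, one can construct in polynomial time a network, a node $q$ and an integer $r$ such that $X(q)=2^{-r}U$. The network uses only fair coins and thresholds in $\{\frac14,\frac12,\frac34\}$.

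**Lemma 4 (Circuits evaluate formulas).** Given a quantified Boolean formula in 3-CNF, one can construct in polynomial time a set circuit whose output contains 0 if and only if the formula is true.

Lemma 4 is in the spirit of the PSPACE-hardness results for circuits over sets of numbers (McKenzie & Wagner, 2007) and for one-dimensional branching counter systems (Figueira et al., 2017). Using an additive split to copy a number is an idea from that literature (see also Mazowiecki & Pilipczuk, 2019). We give a direct proof for our gates.

**Theorem 1 (Exact evaluation).** For finite horizons, the following problems are PSPACE-complete:

(a) deciding whether $v^{\tilde\pi}(s_0,\alpha)\le c$ for a given rational $c$;

(b) deciding whether the gap of an unambiguous instance is zero.

For every fixed $\varepsilon>0$, both remain hard on two-outcome MDPs with two actions, fair coins and $\alpha=3/8$, under all of the following restrictions:

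- the policy uses at most one threshold per state, taken from $\{\frac14,\frac12,\frac34\}$;
- the policy is $\varepsilon$-optimal for the dynamic program;
- the gap is either 0 or at least $1/2$.

## 5 Approximating the Value with Few Risk Levels

A practical attraction of the dual decomposition is that the risk interval can be discretized. For CVaR VI, interpolation is supported by the convexity of $y\mapsto y\,v^\star(s,y)$ (Chow et al., 2015). For a fixed policy the corresponding function may be discontinuous, and rounding one level may change the actions on a large part of the tree.

Every optimal assignment may in fact use exponentially many distinct levels (Remark 2 in Appendix B). Nearly optimal assignments can be much smaller.

**Theorem 2 (Few levels suffice).** Let $T<\infty$ and $\varepsilon\in(0,1)$. There is a set $\Gamma\subset[0,1]$ of rationals, of total encoding length $\mathrm{poly}(|I|,1/\varepsilon)$, and an assignment $\mathcal Y$ with all levels in $\Gamma$ such that
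$$J(\mathcal Y)/\alpha\le v^{\tilde\pi}(s_0,\alpha)+\varepsilon.$$
This assignment has a description of length $\mathrm{poly}(|I|,1/\varepsilon)$, from which its validity and cost can be computed in polynomial time.

The proof separates histories of large and small mass, as approximation schemes for knapsack separate items (Ibarra & Kim, 1975). The additional difficulty is that rounding errors must cross no threshold. We route them along a path of greatest slack into a single history of small mass.

**Theorem 3 (Approximate evaluation).** For finite horizons and $1/\varepsilon$ in unary, the promise problem of distinguishing $v^{\tilde\pi}(s_0,\alpha)\le c$ from $v^{\tilde\pi}(s_0,\alpha)>c+\varepsilon$ is NP-complete. For each fixed rational $\varepsilon\in(0,\frac12)$, it is NP-hard even to distinguish
$$v^{\tilde\pi}(s_0,\tfrac12)\le\varepsilon\qquad\text{from}\qquad v^{\tilde\pi}(s_0,\tfrac12)\ge1-\varepsilon$$
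in two-outcome MDPs where each action has at most two successors.

**Corollary 1 (Good grids are hard to find).** Unless P = NP, no polynomial-time algorithm outputs a set $\Gamma$ as in Theorem 2 for $\varepsilon=1/4$.

Thus, unless the polynomial hierarchy equals PSPACE, the gap is strictly harder to approximate than the value. The reason is that an exponentially small change in the adversary's cost can change the policy that is executed.

## 6 From Hard Evaluation to Undecidable Gaps

We turn to the infinite discounted horizon of Chow et al. (2015). A risk-dependent policy is meant to serve all initial levels, so one would like to know at which levels its value can be trusted.

**Theorem 4 (Undecidability).** For all rational $\gamma,\varepsilon\in(0,1)$, there exist a finite MDP with two actions, a threshold policy $\tilde\pi$ and a computable sequence of rational levels $(\alpha_n)$ such that:

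(a) at each $\alpha_n$ the optimal assignment exists and is unique;

(b) the set of $n$ for which its gap is zero is undecidable;

(c) for a policy $\tilde\pi'$ that differs from $\tilde\pi$ at one state, the set of $n$ with $v^{\tilde\pi}(s_0,\alpha_n)=v^{\tilde\pi'}(s_0,\alpha_n)$ is undecidable.

The policy $\tilde\pi$ is $\varepsilon$-optimal for the dynamic program and uses at most one threshold per state, always a multiple of $1/8$. Some Markovian policy is uniformly optimal.

We make the adversary's best response simulate a two-counter machine. Three branches of the MDP each run a copy of the machine's control graph, and conservation of mass keeps the copies in agreement. The counters are stored as differences between the times at which the branches reach the same instruction. Discounting turns these differences into ratios of weights, which make truthful zero tests optimal. Comparing counts through products of weights is familiar from undecidability proofs for probabilistic automata (Daviaud et al., 2018).

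**The machine.** In each round, a machine in control state $q$ reads a bit $b\in\{-1,+1\}$. It adds $\Delta_j(q,b)\in\{-1,0,1\}$ to counter $j\in\{1,2\}$ and moves to a state $q'(q,b)$.

It starts in $q_{\rm in}$ with both counters at zero. In $q_{\rm in}$, the bit $-1$ increments counter 1 and stays, while the bit $+1$ leaves $q_{\rm in}$ for good. Every other state $q$ tests a counter $j(q)$. The state $q_{\rm halt}$ loops without changing the counters.

The *run on input $n$* reads $-1$ in rounds $0,\dots,n-1$ and $+1$ in round $n$. Afterwards it reads $+1$ exactly when the tested counter is zero. By Minsky (1967), we can fix a machine whose runs keep the counters nonnegative and for which it is undecidable whether the run on $n$ reaches $q_{\rm halt}$.

**Rewards.** The states `safe` and `fail` are absorbing. Each step from `fail` pays 0 and every other step pays $1-\gamma$. With $\tau$ the time of failure, $Z=1-\gamma^\tau$ and
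$$J(\mathcal Y)=\alpha-\mathbb E[Y_\tau\gamma^\tau\mathbf 1_{\tau<\infty}].\tag{4}$$
We call the last expectation the adversary's *gain*.

**Tracks.** From $s_0$ the process enters *track* $i\in\{0,1,2\}$, at state $(i,q_{\rm in})$, with probability $p_0=\frac12$, $p_1=\frac16$ or $p_2=\frac13$. We write levels as $x=2-4y$ on track 0 and as $x=4y-2$ on tracks 1 and 2. With
$$\Phi(x_0,x_1,x_2)=3x_0-x_1-2x_2,$$
the constraint at the root reads $\alpha=\frac12-\Phi(x_0,x_1,x_2)/24$.

Let $\theta=(1-\gamma)/20$, $\lambda=\theta\gamma^2$ and $\Delta_0=0$. At state $(i,q)$, the policy takes action $b=+1$ if $x>-\frac12$ and $b=-1$ otherwise. With probability $\theta$, this action leads through deterministic delay states to $(i,q'(q,b))$, in $2-\Delta_i(q,b)$ steps altogether. With probability $1-\theta$, it leads in one step to an *exit*.

**Exits.** In two steps, the exit tests whether $x$ equals its *target*. The target is $b$, except that it is 0 when $(i,q,b)=(0,q_{\rm in},+1)$. A missed test leads to `safe`. A passed test leads to a chance node with parameter
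$$\rho=\frac{\varepsilon}{56\,p_i}\Big(1-\lambda\gamma^{-\Delta_i(q,b)}+\beta_i(q,b)\Big).$$
For $q\ne q_{\rm in}$ we set $\beta_0(q,+1)=(1+\gamma)/16$ and $\beta_{j(q)}(q,+1)=-\gamma/8$. All other $\beta_i(q,b)$ are zero. The bracket lies in $[\frac34,\frac98]$, so $0<\rho\le\varepsilon/8$. There are two kinds of chance node.

- If $q\neq q_{\rm halt}$, it leads with probability $\rho$ to a state `doomed`, whose successor is `fail`.
- If $q=q_{\rm halt}$, it leads with probability $2\rho$ to a state `trap`. There $\tilde\pi$ moves to `fail` if $y\le\frac12$ and to `safe` otherwise.

The remaining probability goes to `safe`. The policy $\tilde\pi'$ agrees with $\tilde\pi$, except that it always moves from `trap` to `safe`.

**Scores.** Fix an assignment. On track $i$, exactly one history starts round $\ell$. Let $d_{i,\ell}$ be the sum of the increments $\Delta_i$ along it. This history has probability $p_i\theta^\ell$ and length $1+2\ell-d_{i,\ell}$. Define
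$$w_{i,\ell}=\lambda^\ell\gamma^{-d_{i,\ell}},\qquad u_{i,\ell}=w_{i,\ell}-w_{i,\ell+1}+\beta_{i,\ell}\,w_{i,\ell},$$
where $\beta_{i,\ell}$ is the value of $\beta_i$ in that round. Then $w_{i,\ell+1}\le\theta w_{i,\ell}$ and $u_{i,\ell}\ge\frac34w_{i,\ell}$.

A passed exit has level in $[\frac14,\frac34]$. Under $\tilde\pi$, the conditional mass that it can send to `fail` is at most $\rho$. This is attained exactly when `doomed` gets level 1 or `trap` gets level $\frac12$. Both choices are feasible and leave `safe` a positive level, because $\rho\le\frac18$. Failure occurs five steps after the round starts, so the largest gain from this exit is $Cu_{i,\ell}$, where $C=\varepsilon(1-\theta)\gamma^6/56$. The *score* of the assignment is the sum of $u_{i,\ell}$ over its passed exits.

Let $\alpha_n=\frac12+\frac18(1-\theta)\theta^n$. A round is *faithful* if all three tracks take the bit of the run on $n$ and pass their exits.

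**Lemma 5 (Faithful play is optimal).** At level $\alpha_n$, some assignment is faithful in every round. All such assignments have the same levels on the tracks and exits, and the same score $U^\star$. An assignment whose first unfaithful round is $\ell$ has score at most $U^\star-(1-\gamma)\lambda^\ell/20$.

*Proof of Theorem 4.* By (4) and Lemma 5, an assignment is optimal exactly when it is always faithful and attains the largest gain at every exit. These conditions determine all its levels, which proves (a).

Suppose the run never halts. Then `trap` is never visited, so $Y_\infty=1$ wherever $Z<1$. Every $\xi$ feasible in (1) satisfies
$$\mathbb E[\xi Z]=1-\mathbb E[\xi(1-Z)]\ge1-\mathbb E[1-Z]/\alpha_n,$$
with equality for $\xi=Y_\infty/\alpha_n$. The gap is therefore zero.

Suppose the run halts. Then some history enters `fail` with level $\frac12$, and another enters `safe` with positive level. Moving a little mass from the second to the first keeps $Y_\infty/\alpha_n$ feasible in (1) and lowers the objective. The gap is therefore positive, which proves (b).

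Under $\tilde\pi'$, the exits of $q_{\rm halt}$ yield no gain and nothing else changes. If the run never halts, the largest gain is still $CU^\star$. Suppose instead that the run is in $q_{\rm halt}$ in round $h$. An assignment that is unfaithful by round $h$ gains at most $C(U^\star-(1-\gamma)\lambda^h/20)$. Any other assignment forfeits $u_{0,h}$, so it gains at most $C(U^\star-\frac34\lambda^h)$. The two values thus differ exactly when the run halts, which proves (c).

Finally, the Markovian policy that moves to `safe` at every exit has return 1. It is uniformly optimal, and $v^\star(s_0,\cdot)=1$. Under $\tilde\pi$, a passed exit $H$ contributes at most $2\rho P(H)\le\varepsilon P(H)\mathcal Y(H)$ to the gain. The masses of the exits sum to at most $\alpha$, so $v^{\tilde\pi}(s_0,\alpha)\ge1-\varepsilon$ for every $\alpha$. ∎

Theorem 4 concerns exact questions. The value can still be approximated to any accuracy by truncating the horizon.

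## 7 Conclusion

In the dual CVaR decomposition, evaluating a policy can be much harder than optimizing. Maximizing over actions preserves convexity in the risk level, whereas a fixed threshold policy can make the adversary carry out an arbitrary computation. Consequently there is no efficient general test for the evaluation gap over finite horizons unless P = PSPACE, and no general test at all over infinite horizons. Short certificates still exist for near-optimal assignments (Theorem 2), and a gap can occur only through switching points (Proposition 1).

**Future Directions.** Two cases remain open.

1. *Is the gap decidable for exactly greedy policies?* Our hard policies are $\varepsilon$-optimal for the dynamic program for any chosen $\varepsilon>0$. For exactly greedy policies the adversary's problem is convex, and our reductions do not apply.
2. *Can the value be approximated in polynomial time with fair coins and coarse thresholds?* Exact evaluation is PSPACE-complete in this class, but the reduction for Theorem 3 uses finely specified probabilities.

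## A Notation

| Symbol | Meaning |
|---|---|
| $\tilde\pi$, $\Theta$ | threshold policy and its thresholds |
| $v^{\tilde\pi}$, $v^\star$ | value of $\tilde\pi$ and value of CVaR VI |
| $\mathcal Y$, $Y_t$, $J$ | assignment, running level and cost |
| $P(H)\mathcal Y(H)$ | mass of history $H$ |
| $\Lambda$ | failure weight in a two-outcome MDP |
| $\mathrm{acc}(q,y)$ | largest acceptance probability |
| $X(q)$ | surely accepted levels, in the coordinate $x=4y-2$ |

## B Omitted proofs

### B.1 Results of Section 3

**Proof of Lemma 1.** An assignment of depth $t+1$ consists of a split of the root level and, independently for each child, an assignment of depth $t$. Taking infima gives (2), so the claim follows for finite $T$ by induction.

Any assignment of depth $t$ extends to infinite depth by *freezing*, that is, by giving every descendant of a leaf the level of that leaf. Truncation at depth $t$ changes a cost by at most $\gamma^t/(1-\gamma)$. Letting $t\to\infty$ proves the infinite case. ∎

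**Proof of Proposition 1.** Let $\xi^\star$ attain the minimum in (1) for the policy induced by $\mathcal Y$, and set $\mathcal Y'(H)=\alpha\,\mathbb E[\xi^\star\mid H]$ on the same tree. The tree is finite, so for small $\eta>0$ the labelling $(1-\eta)\mathcal Y+\eta\mathcal Y'$ selects the same actions and is an assignment. Its cost is $(1-\eta)J(\mathcal Y)+\eta\alpha\,\mathrm{CVaR}_\alpha[Z]$. Optimality of $\mathcal Y$ gives $J(\mathcal Y)\le\alpha\,\mathrm{CVaR}_\alpha[Z]$. ∎

**Proof of Lemma 2.**

*Proof outline.* Once the cell of every level is fixed, the masses form a network flow.

Let $d$ be a common denominator of all input numbers. Put $M_0=2(|\mathcal S|+1)^T$ and $N=M_0d^{2T+1}$. Each $P(H)\theta$ is a multiple of $d^{-(T+1)}$.

The *pattern* of an assignment is its tree together with the cell of each level. There are finitely many patterns. For a pattern that occurs, the possible mass vectors form a nonempty set $F$. It is defined by the mass of the root, conservation of mass at each nonterminal history, and at most $M_0$ upper and lower bounds, some of them strict. Its closure $\bar F$ is obtained by making all bounds weak.

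The conservation constraints form an incidence matrix of a directed graph, which is totally unimodular (Schrijver, 1986). The vertices of $\bar F$ therefore have coordinates in $d^{-(T+1)}\mathbb Z$. The cost is linear in the masses, with coefficients in $d^{-T}\mathbb Z$. Since $\inf_FJ=\min_{\bar F}J$, part (a) follows.

Take a pattern whose infimum is $G$, and an optimal vertex $m^\star$ of $\bar F$. Since $F\neq\emptyset$, each strict bound holds strictly at some vertex. Averaging $M_0$ suitable vertices, with repetitions, gives a point $m^\circ\in F$ with coordinates in $\frac1N\mathbb Z$. The point $(1-\frac1K)m^\star+\frac1Km^\circ$ lies in $F$. It proves (b), because $0\le J\le T$.

For (c), take the pattern of an optimal assignment and apply the same averaging to the vertices of the optimal face of $\bar F$. ∎

### B.2 Results of Section 4

**Proof of Proposition 2.** Under the constraints of (2),
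$$\max\sum_{s'}P(s'|s,a)\min\{y_{s'},p(s')\}=\min\Big\{y,\sum_{s'}P(s'|s,a)p(s')\Big\}.$$
The inequality $\le$ is clear. Equality holds if all $y_{s'}\le p(s')$ or all $y_{s'}\ge p(s')$, and one of these choices is feasible. By backward induction, the failure weight of CVaR VI is $\min\{y,p(s)\}$. A binary return with failure probability $p$ has CVaR $(1-p/\alpha)^+$, which gives the remaining claims. ∎

**Proof of Lemma 3.**

*Proof outline.* A fair coin adds sets, and a test at $1/2$ splices them. These two operations generate the others.

We have $X(\texttt{reject})=\emptyset$. Equality tests at $y=\frac14$ and $y=\frac34$ give the sets $\{-1\}$ and $\{1\}$. A fair coin between $q'$ and $q''$ gives $\frac12(X(q')+X(q''))$, where we duplicate a node if $q'=q''$. A test at $y=\frac12$ gives $X(q')\bowtie X(q'')$, where
$$U\bowtie U'=(U\cap(-\infty,0))\cup(U'\cap[0,\infty)).$$

Each $x\in[-1,1]$ is the average of $1$ and $2x-1$ if $x\geq0$, and of $-1$ and $2x+1$ otherwise. Hence any singleton $\{c2^{-r}\}\subset[-1,1]$ is obtained with at most $r+1$ coins.

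Say that a node *represents $U$ with exponent $r$* if its set is $2^{-r}U$. A coin with $\{0\}$ raises the exponent by one. After equalizing exponents, we can therefore represent $U+U'$ and $U\bowtie U'$. Intervals follow from
$$U\cap[c,\infty)=\big(\emptyset\bowtie(U+\{-c\})\big)+\{c\},\qquad U\cap(-\infty,c)=\big((U+\{-c\})\bowtie\emptyset\big)+\{c\}.$$

Each gate at most doubles the largest absolute value in the circuit. We can thus compute an even integer $M$ of polynomial length such that all its sets lie in $(-M/2,M/2)$. Then
$$U\cup U'=\Big[\big((U+\{-M\})\bowtie(U'+\{M\})\big)+\big(\{-M\}\bowtie\{M\}\big)\Big]\cap[-M/2,M/2].$$

Start all constants at a common exponent of polynomial size. Each gate raises the largest exponent by $O(1)$, and nodes are shared between gates. The network therefore has polynomial size. ∎

**Proof of Lemma 4.**

*Proof outline.* Truth values are stored as digits. At a universal quantifier we add two sets. A digit of the sum is extreme only if both summands agree on it.

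Let the formula be $Q_1b_1\cdots Q_kb_k\,\varphi(b)$, with clauses indexed by $l=1,\dots,m$. Put $B=2^k+1$, $\langle b\rangle=\sum_jb_jB^{j-1}$ and $C_l=6^{l-1}B^k$. For $c\in\{0,1\}$, let $z_j(c)$ be $cB^{j-1}$ plus the sum of $C_l$ over the clauses satisfied by setting $b_j=c$. Define
$$U_k=\Big(\sum_j\{z_j(0),z_j(1)\}+\sum_l\{-C_l,-2C_l,-3C_l\}\Big)\cap[0,B^k).$$
An element of the sum equals $\langle b\rangle+\sum_l(n_l-t_l)C_l$. Here $n_l\in\{0,\dots,3\}$ counts the variables that satisfy clause $l$, and $t_l\in\{1,2,3\}$. This element lies in $[0,B^k)$ exactly when $n_l=t_l$ for all $l$. Thus $U_k=\{\langle b\rangle:\varphi(b)\}$.

Let $\nu_k=1$. For $i=k,\dots,1$, define
$$U_i^0=U_i\cap[0,B^{i-1}),\qquad U_i^1=\big(U_i\cap[\nu_iB^{i-1},\infty)\big)+\{-\nu_iB^{i-1}\},$$
$$(U_{i-1},\nu_{i-1})=\begin{cases}(U_i^0\cup U_i^1,\ \nu_i)&\text{if }Q_i=\exists,\\(U_i^0+U_i^1,\ 2\nu_i)&\text{if }Q_i=\forall.\end{cases}$$

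We prove two statements by downward induction on $i$.

1. Every element of $U_i$ has the form $\sum_{j\le i}c_jB^{j-1}$ with $0\le c_j\le\nu_i$.
2. For $b\in\{0,1\}^i$, we have $\nu_i\langle b\rangle\in U_i$ if and only if $Q_{i+1}b_{i+1}\cdots Q_kb_k\,\varphi$ holds.

Both hold for $i=k$. Since $\nu_i<B$, the sets $U_i^0$ and $U_i^1$ consist of the elements with $c_i=0$ and $c_i=\nu_i$ respectively, with that digit removed. This settles the existential step.

In the universal step, $2\nu_i<B$, so addition produces no carries. A digit of a sum equals 0 only if both summands have digit 0, and equals $2\nu_i$ only if both have digit $\nu_i$. Hence $2\nu_i\langle b\rangle\in U_i^0+U_i^1$ if and only if $\nu_i\langle b\rangle$ lies in both sets.

Statement 2 for $i=0$ proves the lemma. ∎

**Remark 2.** Take all quantifiers universal and no clauses, and start the network of Lemma 3 at level $\frac12$. By (3), every optimal assignment accepts surely. If it enters the node for $U_{i-1}$ with the number $\nu_{i-1}\langle b\rangle$, it must enter the node for $U_i$ with both $\nu_i\langle b,0\rangle$ and $\nu_i\langle b,1\rangle$, on different histories. It therefore uses at least $2^k$ distinct levels.

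**Proof of Theorem 1.**

*Proof outline.* Membership follows from a depth-first search over the masses of Lemma 2. For hardness, a true formula draws the adversary to a split at which the policy switches to a disastrous action on the other branch.

*Membership.* Take $K=2TN$. Given a history and its mass, enumerate all splits with masses in $\frac1{NK}\mathbb Z$ and recursively minimize the cost below each child. The recursion has depth $T$ and stores numbers of polynomial length. By Lemma 2, it returns a number in $[G,G+\frac1{2N}]$. Rounding down to a multiple of $1/N$ gives $G$.

For (b), run the same recursion with masses in $\frac1N\mathbb Z$, always choosing the lexicographically first optimal split. By Lemma 2(c), this defines an optimal assignment. Its level at any history can be recomputed in polynomial space. We then evaluate the maximum in (1) by enumerating histories twice, once for $z$ and once for the expectation.

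*Hardness.* Truth of quantified 3-CNF formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Lemmas 3 and 4 give a network of some depth $D$ and a node $q$ with $\mathrm{acc}(q,\frac12)=1$ if the formula is true. Otherwise $\mathrm{acc}(q,\frac12)\le1-2^{-D}$, because every history has probability at least $2^{-D}$.

Complete the network with a dyadic $\rho\le\min(\frac18,\frac\varepsilon4)$, and put $\rho'=\rho(1-2^{-D-1})$. A new initial state moves by a fair coin to $s_1$ or $s_2$.

- At $s_1$, the policy moves to `fail` if $y\le\frac14$, and to a lottery with parameter $\frac14$ otherwise. Thus $\Lambda(s_1,y)=\min(y,\frac14)$.
- From $s_2$, a sequence of tests leads to $q$ if $y=\frac12$. Otherwise it leads to a lottery with parameter $\rho'$ if $y\ge\frac14$, and to `safe` if $y<\frac14$.

All lotteries have dyadic parameters, so they can be built from fair coins. By the proof of Proposition 2, this does not change their failure weights. At $\alpha=\frac38$, the adversary maximizes
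$$\tfrac12\big[\min(y_1,\tfrac14)+\Lambda(s_2,y_2)\big]\qquad\text{subject to}\qquad y_1+y_2=\tfrac34.$$

If the formula is true, then $\Lambda(s_2,\frac12)=\rho>\rho'$, and the only optimal split is $(y_1,y_2)=(\frac14,\frac12)$. The value is $\frac23-\frac43\rho\ge\frac12$. The induced policy fails surely from $s_1$, so its failure probability exceeds $\alpha$ and its CVaR is 0. The gap is $\frac23-\frac43\rho$.

If the formula is false, then $\Lambda(s_2,\frac12)<\rho'$, and the optimal splits are those with $y_2\in[\frac14,\frac12)$. The value is $\frac23-\frac43\rho'$. Since $y_1>\frac14$, the induced policy plays both lotteries and fails with probability $\frac18+\frac12\rho'$. Its CVaR is also $\frac23-\frac43\rho'$, so the gap is zero.

In both cases the optimum is attained and the instance is unambiguous. The two values differ, so (a) is hard as well.

Finally, every lottery below $s_2$ is entered with level at least $\frac14$, which gives $\Lambda(s_2,y_2)\le4\rho y_2$. For any initial level $y$, it follows that $\Lambda(s_0,y)\le\min(y,\frac18)+4\rho y$. Since $p(s_0)=\frac18$, Proposition 2 shows that the policy is $\varepsilon$-optimal for the dynamic program. ∎

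### B.3 Results of Section 5

**Proof of Theorem 2.**

*Proof outline.* We choose polynomially many representative histories in a good assignment. Below each one we keep a small tree, and replace the remaining subtrees by those of other representatives. One history of small mass absorbs the errors.

*Representatives.* We may assume that $1/\varepsilon$ is an integer. Put
$$\delta=\frac{\varepsilon}{8T^2},\qquad M=1+\frac{|\mathcal S|T}{\delta},\qquad\eta=\frac1{2M}\le\delta.$$
Lemma 2(b) with $K=\lceil2T/(\alpha\varepsilon)\rceil$ gives an assignment $\mathcal Y$ of cost at most $G+\alpha\varepsilon/2$. Let $d(y)$ be the distance from $y$ to $\Theta$. By Lemma 2, each $d(\mathcal Y(H))$ is either zero or at least $1/(NK)$.

Divide the levels of $\mathcal Y$ into classes. Each threshold is a class by itself. The other levels are classified by their nearest threshold (the lower one in a tie), the side of it on which they lie, and $\lfloor\log_{1+\eta}d(y)\rfloor$. There are polynomially many classes, and two levels in one class satisfy $|y-y'|\le\eta\,d(y)$.

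For a history $H$ of length $t$, let $c(H)=\mathbb E[\sum_{j>t}\gamma^{j-1}Y_jR_j\mid H]$. Among the histories with a given length, last state and class, choose one *representative* that minimizes $c$. Write $\bar H$ for the representative of $H$. The root is its own representative.

A *plan* for $H$ is an assignment of the remaining steps, started at $(s(H),\mathcal Y(H))$. Its cost is defined by the same formula as $c$.

*Claim.* Every representative $g$ of length $t$ has a plan of cost at most
$$c(g)+4T\delta(T-t)\,\mathcal Y(g).$$
The plan is described by a labelled tree with at most $M$ nodes. Each leaf is terminal, is frozen, or points to the plan of a longer representative.

We use backward induction on $t$. If $t=T$ there is nothing to prove, and if $\mathcal Y(g)=0$ we freeze $g$. Otherwise, for $h$ at or below $g$, let $p(h)$ be its probability given $g$. Define its *conditional mass* and its *slack* by
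$$\mu(h)=p(h)\,\mathcal Y(h),\qquad\sigma(h)=p(h)\,d(\mathcal Y(h)).$$
Since $0\in\Theta$, we have $\sigma\le\mu$.

Call $h$ *heavy* if $\mu(h)\ge\delta\mathcal Y(g)$. The parent of a heavy node other than $g$ is heavy, and each depth contains at most $1/\delta$ heavy nodes. The *block*, consisting of $g$ and all children of heavy nodes, is thus a tree with at most $M$ nodes. Its leaves are heavy terminal histories and non-heavy nodes, which we call *light*. If there is no light node, the block itself is the required plan.

*The absorbing path.* Consider a block node $h\neq g$ with a light node at or below it. Let $\omega(h)$ be the maximum, over such light nodes, of the least slack on the path from $h$ to that node, endpoints included.

Starting at $g$, repeatedly move to a child with the largest $\omega$, among those for which it is defined. This gives a path $\Pi$ that ends at a light node $f$. For $a\in\Pi\setminus\{f\}$, let $a^+$ be the next node of $\Pi$. By construction, every node of $\Pi$ from $a^+$ onward has slack at least $\omega(a^+)$.

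For each such $a$ and each child $h\ne a^+$ of $a$, call *cut nodes* the topmost block nodes at or below $h$ whose slack is at most $\omega(a^+)$. Whenever $\omega(h)$ is defined, $\omega(h)\le\omega(a^+)$. Hence every light node other than $f$ lies at or below a cut node. Delete everything strictly below the cut nodes. The leaves that remain are $f$, the cut nodes and terminal histories.

*Rounding.* Let $k$ be a cut node arising from $a$ and $h$, and put
$$e_k=p(k)\big(\mathcal Y(\bar k)-\mathcal Y(k)\big),\qquad\text{so that}\quad|e_k|\le\eta\,\sigma(k).$$
Add $e_k$ to $\mu$ along the path from $h$ to $k$, and subtract it along $\Pi$ from $a^+$ to $f$. Do this for every cut node. Mass is conserved at every internal node, the level of $g$ is unchanged, and each cut node $k$ now has level $\mathcal Y(\bar k)$.

Every node modified on behalf of $k$ has slack at least $\sigma(k)$. Indeed, the modified nodes other than $k$ have slack at least $\omega(a^+)\ge\sigma(k)$. The total change at a node $j$ is therefore at most $M\eta\,\sigma(j)=\sigma(j)/2$. Its level moves by at most half its distance to $\Theta$, so its cell and its action are unchanged. We freeze $f$ and continue from each cut node $k$ with the plan of $\bar k$. The result is a valid plan.

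*Cost.* No cut node lies below another, so $\sum_k|e_k|\le\eta\sum_k\mu(k)\le\eta\mathcal Y(g)$. The excess of the new cost over $c(g)$ has three sources.

- Each $e_k$ modifies at most $2T$ nodes. Rewards within the retained tree thus add at most $2T\eta\,\mathcal Y(g)$.
- The new mass of $f$ is at most $(\delta+\eta)\mathcal Y(g)$. Freezing it thus adds at most $T(\delta+\eta)\mathcal Y(g)$.
- We have $c(\bar k)\le c(k)$, and the new masses of the cut nodes sum to at most $\mathcal Y(g)$. By induction, their plans add at most $4T\delta(T-t-1)\mathcal Y(g)$.

Since $\eta\le\delta$, the claim follows.

*Size.* The plan of the root costs at most $J(\mathcal Y)+4T^2\delta\alpha\le G+\alpha\varepsilon$. It is described by polynomially many trees of at most $M$ nodes. Each label results from $O(M)$ arithmetic operations on probabilities and levels of $\mathcal Y$, so it has polynomial length. Let $\Gamma$ be the set of all labels.

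Validity is checked node by node. The cost is computed backward through the pointers, and a frozen leaf of level $y$ only requires evaluating the Markovian policy $\tilde\pi(\cdot,y)$. ∎

**Proof of Theorem 3.**

*Proof outline.* Theorem 2 supplies certificates. For hardness, the adversary must solve the same PARTITION instance in many successive rounds.

If the value is at most $c$, Theorem 2 gives a short description of an assignment with $J/\alpha\le c+\varepsilon$. If the value exceeds $c+\varepsilon$, no such assignment exists. This proves membership in NP.

PARTITION asks whether positive integers $a_1,\dots,a_m$ admit signs with $\sum\pm a_i=0$, and is NP-complete (Karp, 1972). We may assume that the integers lie within a factor 2 of each other. To see this, let $S=\sum a_i$ and replace each $a_i$ by the two numbers $S+a_i$ and $S$. A solution of the old instance extends by giving the two numbers opposite signs. Conversely, a signed sum of the new numbers is an even multiple of $S$ plus a signed sum of the $a_i$, so it vanishes only if both parts do.

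Thus $p_i=a_i/\sum_ja_j\ge1/(2m)$. Let $L=\lceil2m/\varepsilon\rceil$ and $y_k=\frac12+\frac{k\varepsilon}{2L}$ for $|k|\le L$. For $|k|\le r<L$, the chance node $(r,k)$ moves with probability $p_i$ to a node $(r,k,i)$. From there, equality tests lead to $(r+1,k\pm1)$ if $y=y_{k\pm1}$, and to `reject` otherwise. Each $(L,k)$ is `accept`. We start at $(0,0)$ with $\alpha=\frac12$, and take $\rho=(1-\varepsilon)/2$.

The node $(r,k)$ is entered only at level $y_k$. All its $m$ branches can avoid rejection in that round if and only if some signs give $\sum\pm p_i=0$. In a yes-instance the largest acceptance probability is therefore 1. In a no-instance it is at most $(1-\frac1{2m})^L\le e^{-1/\varepsilon}\le\varepsilon$. By (3), the value is $1-(1-\varepsilon)\,\mathrm{acc}$. It equals $\varepsilon$ in the first case and is at least $1-\varepsilon$ in the second.

Finally, replace each chance node by a chain of binary chance nodes with the same outcome probabilities. The intermediate levels are weighted averages of the outcome levels, so the feasible outcome levels do not change. ∎

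**Proof of Corollary 1.** When each action has at most two successors, the least cost of an assignment with levels in a given set $\Gamma$ is computed in polynomial time by enumerating pairs of levels in (2). Apply this to the instances of Theorem 3 with $\varepsilon=\frac14$. The least value of $J/\alpha$ is at most $\frac12$ for yes-instances and at least $\frac34$ for no-instances. ∎

### B.4 Results of Section 6

**Proof of Lemma 5.**

*Proof outline.* In the first unfaithful round, either an exit is missed or all tracks give the same wrong answer to a zero test. Each costs more than the later rounds can recover.

Let $x_\ell\in[-2,2]^3$ be the levels of the three tracks at the start of round $\ell$, and $e_\ell$ the levels of their exits. The averaging constraints are
$$x_\ell=(1-\theta)e_\ell+\theta x_{\ell+1}.\tag{5}$$

Let $e^\star_\ell$ be the targets along the run on $n$. With these exit levels, the only bounded solution of (5) is
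$$x^\star_\ell=(1-\theta)\sum_{k\ge\ell}\theta^{k-\ell}e^\star_k\in[-1,1]^3.$$
Each coordinate of $x^\star_\ell$ is within $2\theta<\frac12$ of its target, so the policy takes the correct bit. We have $\Phi(e^\star_n)=-3$ and $\Phi(e^\star_k)=0$ for $k\ne n$. Hence $\frac12-\Phi(x^\star_0)/24=\alpha_n$, which proves the first two assertions.

For any assignment, $\sum_k(w_{i,k}-w_{i,k+1})=1$ on each track. Its score is therefore $3+\sum_kg_k$, where
$$g_k=\sum_i\beta_{i,k}w_{i,k}-\sum_{i\text{ missing its exit in round }k}u_{i,k}.$$
All sums converge absolutely, since $w_{i,k}\le\theta^k$. Only track 0 can have a positive $\beta$, and $w_{0,k}=\lambda^k$. Thus $g_k\le\lambda^k/8$ always.

Suppose that all rounds before $k$ are faithful, the control state is not $q_{\rm in}$, and the tested counter has value $d$. If all tracks take the same bit $b$ and pass their exits, then
$$g_k=\begin{cases}0&\text{if }b=-1,\\ \frac{\lambda^k}{16}\big(1+\gamma-2\gamma^{1-d}\big)&\text{if }b=+1.\end{cases}\tag{6}$$
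The second expression equals $(1-\gamma)\lambda^k/16$ when $d=0$, and is at most $-(1-\gamma)\lambda^k/16$ when $d\ge1$. Faithful rounds in $q_{\rm in}$ contribute zero. The terms $g_k^\star$ of the faithful assignment are therefore all nonnegative.

Now let $\ell$ be the first unfaithful round. At its start, all tracks are in the control state of the run, and $d_{1,\ell},d_{2,\ell}$ are the true counter values. In particular $w_{i,\ell}\ge\lambda^\ell$ for each $i$. We claim that
$$g_\ell\le g^\star_\ell-(1-\gamma)\lambda^\ell/16.\tag{7}$$

If some exit is missed in round $\ell$, then $g_\ell\le\frac18\lambda^\ell-\frac34\lambda^\ell$, and (7) holds.

Suppose all three exits are passed. The root constraint gives $\Phi(x_0)=\Phi(x^\star_0)$. Applying (5) to the earlier rounds gives $\Phi(x_\ell)=\Phi(x^\star_\ell)$. One more application gives
$$(1-\theta)\,|\Phi(e_\ell)-\Phi(e_\ell^\star)|=\theta\,|\Phi(x_{\ell+1})-\Phi(x^\star_{\ell+1})|\le18\,\theta<1-\theta.$$
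Both $\Phi(e_\ell)$ and $\Phi(e^\star_\ell)$ are integers, so they are equal.

In state $q_{\rm in}$, the targets range over $\{-1,0\}\times\{\pm1\}^2$. On this set $\Phi$ takes the eight distinct values $-6,-4,-2,0,-3,-1,1,3$. The round would then be faithful, so the state is not $q_{\rm in}$.

Consequently $e_\ell\in\{\pm1\}^3$ and $\Phi(e_\ell)=0$, which forces the three bits to agree. Their common value is wrong, since the round is unfaithful. Now (6) gives (7).

For the later rounds,
$$\sum_{k>\ell}(g_k-g_k^\star)\le\frac{\lambda^{\ell+1}}{8(1-\lambda)}\le\frac{\theta\lambda^\ell}{7}=\frac{(1-\gamma)\lambda^\ell}{140}.$$
The earlier rounds have $g_k=g_k^\star$. Since $\frac1{16}-\frac1{140}>\frac1{20}$, the score is at most $U^\star-(1-\gamma)\lambda^\ell/20$. ∎
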